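# Two-sided bounds for the speed of restarted GMRES with initial iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the method GMRES$(n,k)$ of Sidi and Shapira, each cycle of GMRES$(k)$ is preceded by $n$ Richardson iterations. We study what these iterations gain per matrix–vector product over the whole run, in exact arithmetic. Consider nonsymmetric, possibly indefinite matrices modelled on stable discretizations of second order elliptic operators, with condition number $O(1/\varepsilon)$, and let $k$ lie between a constant and a small multiple of $\varepsilon^{-1/2}$. For a suitable $n$, each cycle halves the residual with $O(1/(k\varepsilon))$ products, even if the Richardson iteration diverges. In dimension at least two, no $n$ does better in the worst case, and the cost of GMRES$(k)$ can exceed any prescribed power of $1/\varepsilon$ if the lower order terms are large enough. For Hermitian matrices we bound the speed from both sides for almost every initial vector. Under explicit conditions on the spectral gaps and the cycle parameters, the bounds agree up to constants. For slightly indefinite matrices the speed is then proportional to $n+k$. For definite matrices the best $n$ replaces the smallest eigenvalue $\lambda_1$ by $\max_{j\le k}\lambda_j/j$.

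## 1. Introduction

Consider a nonsingular $N\times N$ system, preconditioned if desired,

$$Ax=b, \tag{1.1}$$

and the Richardson iteration $x\mapsto(I-A)x+b$. Sidi and Shapira [15] combined this iteration with restarted GMRES [14]. One cycle of their method GMRES$(n,k)$ makes $n\ge0$ Richardson steps and then $k\ge1$ GMRES steps. It takes $n+k$ products with $A$, but only the storage and the roughly $k^2/2$ inner products of GMRES$(k)$, which is the case $n=0$. They observed that $n>0$ can help greatly, even when the basic iteration diverges. They bounded the residual after one cycle by an extremal problem for incomplete polynomials, which they estimated on segments and ellipses.

Such a bound does not decide whether the initial iterations repay their cost. For that one must compare at equal work, and one must show that GMRES$(k)$ is actually slow over many cycles. Let $r_j$ be the residual after $j$ cycles started from $x_0$, and define the *speed*

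$$v(n,k)=\liminf_{j\to\infty}\frac{1}{j(n+k)}\log\frac{\|r_0\|}{\|r_j\|}. \tag{1.2}$$

Thus $1/v$ is the number of products spent on each reduction by the factor $e$. We prove three results about it.

1. *Nonsymmetric matrices* (theorems 4.1 and 4.2). Let $A$ be a positive definite matrix with eigenvalues between $\varepsilon j^{2/d}$ and $1$, plus a lower order term, and let $\|A^{-1}\|=O(1/\varepsilon)$. If $k$ exceeds a constant and $k^2\varepsilon$ is small, a suitable $n$ gives $v(n,k)\ge ck\varepsilon$ for every $x_0$. For $d\ge2$ this order is the best possible in the worst case. In contrast, $v(0,k)$ can be $O(k^3\varepsilon^2)$ for almost every $x_0$. With larger lower order terms it can be $O((k^2\varepsilon)^p/k)$ for some $x_0$, for any given $p$.

2. *Slightly indefinite Hermitian matrices* (theorem 3.6). Let the spectrum lie in $[-a,1]$ and have no wide gaps, and let $\lambda_-<0<\lambda_+$ be the eigenvalues adjacent to zero. If $n+k\ge2$ and $k(n+k)a$ is small, then $v(n,k)\asymp k^2(n+k)|\lambda_-|\lambda_+$ for almost every $x_0$. The divergent initial iterations therefore gain a factor of order $(n+k)/k$.

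3. *Definite Hermitian matrices* (theorem 3.5). Let the distinct eigenvalues $\lambda_1<\lambda_2<\cdots\le1$ have relative gaps $O(1/j)$, let the largest be at least $1/2$, and let $k$ be small compared with $\min_j j/\sqrt{\lambda_j}$. Then, for almost every $x_0$,
$$v(0,k)\asymp k\lambda_1,\qquad \sup_n v(n,k)\asymp k\max_{j\le k}\lambda_j/j .$$
For $\lambda_j\propto j^{2/d}$ the gain is of order $k^{2/d-1}$ if $d<2$, and it is bounded if $d\ge2$.

The analyses known to us of this method and of related alternating schemes [12,15] bound the residual only from above. Lower bounds valid for all matrix–vector algorithms [8] concern worst-case matrices and do not detect the price of restarting.

Several of our tools have precedents. For $n=0$, the monotonicity of the reduction factors goes back to Akaike [1] and Forsythe [9]; see [16] for GMRES. The limiting behavior of the cycle polynomials has been studied in connection with Forsythe's conjecture [5,17], and we claim no novelty for the case $n=0$ of theorem 2.1. Colbrook, Stepaniants and Townsend [5] showed that the even residual directions need not converge when $k\ge4$, so our proof avoids assuming that they do. The scale $k(n+k)$ is familiar from Markov inequalities for polynomials with restricted zeros [4]. Theorem 3.2 is an analogue, on that scale, of the inequality of Coppersmith and Rivlin [6]. The influence of the eigenvalue distribution on unrestarted methods is treated in [2,3].

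Our upper bounds on $v$ are asymptotic in the number of cycles and allow faster transients. We give no closed formula for arbitrary spectra, and the constants are not optimized.

Section 2 reduces the Hermitian case to the extremal problem of [15], and section 3 estimates that problem on discrete spectra. Section 4 treats nonsymmetric matrices, and section 5 gives examples. Three auxiliary results are proved in the appendix. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such factors.

## 2. Derivation of two-sided bounds

Let $\Sigma$ be the spectrum of $A$, and write $\|P\|_\Sigma=\max_\Sigma|P|$. Put

$$\mathcal W_{n,k}=\{(1-\lambda)^np(\lambda):\ \deg p\le k\},\qquad m=\sqrt{k(n+k)} .$$

Call $P\in\mathcal W_{n,k}$ *admissible* if $P(0)=1$. A cycle produces $r_{j+1}=P_j(A)r_j$, where $P_j$ minimizes $\|P(A)r_j\|$ over the admissible $P$. The extremal quantity of [15], written in the eigenvalues of $A$, is

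$$\Gamma_{n,k}=\min\{\|P\|_\Sigma:\ P\text{ admissible}\}.$$

"Almost every" refers to Lebesgue measure on $\mathbb C^N$, or on $\mathbb R^N$ for a real system.

**Theorem 2.1.** If $A$ is Hermitian, then

$$\frac{\log(1/\Gamma_{n,k})}{n+k}\le v(n,k)\le\frac{\log(1/\Gamma_{2n,2k})}{2(n+k)}. \tag{2.1}$$

The left inequality holds for every $x_0$, and the right one for almost every $x_0$.

*Proof.* The factors $\rho_j=\|r_{j+1}\|/\|r_j\|$ are at most $\Gamma_{n,k}$, which gives the left inequality.

Let $\Sigma'=\Sigma$ if $n=0$, and $\Sigma'=\Sigma\setminus\{1\}$ otherwise. If $\Sigma'$ has at most $k$ points, then $\Gamma_{2n,2k}=0$ and there is nothing to prove. Assume that it has more, so that $\|\cdot\|_\Sigma$ is a norm on $\mathcal W_{n,k}$.

We first show that, for almost every $x_0$, no eigencomponent belonging to $\Sigma'$ ever vanishes. Let $w$ list the squared norms of the eigencomponents of the residual. By Cramer's rule a cycle acts on $w$ by a rational map, which is regular at each $w\ge0$ with at least $k+1$ positive entries on $\Sigma'$. Fix $\lambda\in\Sigma'$, and let $w^*$ be supported on exactly $k+1$ points $t_i\in\Sigma'$, one of them $\lambda$. Lagrange interpolation gives $P(0)=\sum_i\ell_iP(t_i)$ on $\mathcal W_{n,k}$, with all $\ell_i\ne0$. The minimizer therefore has $P(t_i)$ proportional to $\ell_i/w_i^*$, and a cycle preserves the support of $w^*$.

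Hence the entry at $\lambda$ after $j$ cycles is a rational function of the initial $w$ that is regular and nonzero at $w^*$. By induction on $j$, all entries on $\Sigma'$ stay positive unless the initial $w$ lies in one of countably many proper algebraic sets. These correspond to a null set of $x_0$, which we exclude.

Let $\mu_j$ be the spectral probability measure of $r_j/\|r_j\|$. The polynomial $P_j$ is unique and real. If $V$ is the space of real $u\in\mathcal W_{n,k}$ with $u(0)=0$, then

$$d\mu_{j+1}=\rho_j^{-2}P_j^2\,d\mu_j,\qquad \int uP_j\,d\mu_j=0\quad(u\in V). \tag{2.2}$$

Put $Q_j=P_jP_{j+1}$. Since $P_{j+1}-P_j\in V$, we have $\int Q_j\,d\mu_j=\rho_j^2$. Also $\int Q_j^2\,d\mu_j=\rho_j^2\rho_{j+1}^2$, so

$$\int(Q_j-\rho_j^2)^2\,d\mu_j=\rho_j^2(\rho_{j+1}^2-\rho_j^2). \tag{2.3}$$

Thus $\rho_j$ increases to a limit $\rho>0$, and $v(n,k)=\log(1/\rho)/(n+k)$.

All $\mu_j$ lie in the compact set of probability measures $\mu$ on $\Sigma$ such that $\int|P|^2d\mu\ge\rho_0^2$ for every admissible $P$. Each such $\mu$ has at least $k+1$ atoms in $\Sigma'$. By compactness there is $\chi>0$ such that $\int|u|^2d\mu_j\ge\chi\|u\|_\Sigma^2$ for all $j$ and all $u\in\mathcal W_{n,k}$. In particular, the $P_j$ are bounded.

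Now take $u=P_{j+2}-P_j\in V$. By (2.2), both $\int uP_j\,d\mu_j$ and $\int uP_jQ_j\,d\mu_j=\rho_j^2\int uP_{j+1}\,d\mu_{j+1}$ vanish. Consequently

$$\int u^2\,d\mu_{j+2}=-\int uP_j\,d\mu_{j+2}=-\frac1{\rho_j^2\rho_{j+1}^2}\int uP_j\,(Q_j-\rho_j^2)^2\,d\mu_j .$$

Together with (2.3), this gives

$$\chi\|P_{j+2}-P_j\|_\Sigma\le\rho_0^{-2}\|P_j\|_\Sigma\,(\rho_{j+1}^2-\rho_j^2).$$

The right side is summable. Hence $P_{2j}$ and $P_{2j+1}$ converge, and $Q_{2j}\to Q\in\mathcal W_{2n,2k}$ with $Q(0)=1$.

For $\lambda\in\Sigma'$, the quotient $\mu_{2j+2}(\{\lambda\})/\mu_{2j}(\{\lambda\})$ tends to $Q(\lambda)^2/\rho^4$. The masses are bounded, so $|Q(\lambda)|\le\rho^2$. Since $Q$ vanishes on $\Sigma\setminus\Sigma'$, we obtain $\Gamma_{2n,2k}\le\rho^2$. □

## 3. Bounds for $\Gamma_{n,k}$

### 3.1. Lower bounds in terms of gaps

In this subsection $\Sigma$ may be complex. Given a nonzero $P=(1-\lambda)^np\in\mathcal W_{n,k}$, set

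$$f(X)=e^{-X^2/k}\,p\!\left(\frac{X^2}{100m^2}\right),\qquad M=\max_{\mathbb R}|f| .$$

By theorem A.1, $M=|f(X^*)|$ for some $X^*\in[0,2k]$. Call $X=10m\sqrt\lambda$ a *node* if $\lambda\in\Sigma\cap[0,\frac12]$. For such $\lambda$ we have $e^{-X^2/k}=e^{-100(n+k)\lambda}\le(1-\lambda)^n$, so

$$|f(X)|\le\|P\|_\Sigma\quad\text{at every node}. \tag{3.1}$$

Applying (A.1) for $|X|\le1$, we also get

$$|P(\lambda)|\le e^6M\quad\text{for complex }|\lambda|\le1/(100m^2). \tag{3.2}$$

**Lemma 3.1.** Suppose that every closed interval of length $1/(500m)$ in $[0,\frac12]$ contains the square root of a positive eigenvalue. Then every $P\in\mathcal W_{n,k}$ satisfies

$$|P(\lambda)|\le2e^6\|P\|_\Sigma\quad\text{for }|\lambda|\le1/(100m^2). \tag{3.3}$$

Moreover $\log(1/\Gamma_{n,k})\le Cm^2\lambda_+$, where $\lambda_+$ is the smallest positive eigenvalue.

*Proof.* Some node lies within $1/50$ of $X^*$, and $|f'|\le11M$ by (A.2). Hence $M\le2\|P\|_\Sigma$, and (3.2) gives (3.3). For admissible $P$, Schwarz's lemma now gives $|P(\lambda_+)-1|\le Cm^2\lambda_+\|P\|_\Sigma$. Thus $1\le(1+Cm^2\lambda_+)\|P\|_\Sigma$. □

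The hypothesis of the lemma fails when $n$ is large. The next result holds for all $n$.

**Theorem 3.2.** Let $0<\delta\le1/(12k)$. Suppose that every interval $[\lambda,\lambda+\delta+\lambda/(1000k)]$ contained in $[0,\frac12]$ meets $\Sigma$. Then

$$\log(1/\Gamma_{n,k})\le Ck(n+k)\delta\qquad\text{for all }n\ge0 .$$

*Proof.* Let $P$ be admissible, so that $M\ge f(0)=1$. Put $Y=100m^2\delta$ and $J=\lceil10^4Y\rceil$.

Suppose first that $J\le4k$. If $100Y\le X\le3k$, then

$$\left(X+\tfrac1{100}\right)^2-X^2\ge Y+\frac{X^2}{1000k},$$

so $[X,X+\frac1{100}]$ contains a node. With $X'=\max(X^*,100Y)$, choose nodes

$$X_i\in\left[X'+\tfrac i{50},\ X'+\tfrac i{50}+\tfrac1{100}\right],\qquad 0\le i<J .$$

They satisfy $|X_i-X_l|\ge|i-l|/100$ and $|X_i-X^*|\le3J/100$.

Interpolate $f$ at these nodes and evaluate at $X^*$. By (A.2) the remainder is at most $M(33/100)^J\le M/2$. The moduli of the Lagrange basis polynomials sum to at most

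$$\sum_{i=0}^{J-1}\frac{(3J)^{J-1}}{i!\,(J-1-i)!}=\frac{(6J)^{J-1}}{(J-1)!}\le e^{6J}.$$

By (3.1), therefore, $1\le M\le2e^{6J}\|P\|_\Sigma$. This proves the claim if $10^4Y\ge1$. If $10^4Y<1$, then $J=1$, and (3.2) gives $|P|\le C\|P\|_\Sigma$ on the disc $|\lambda|\le1/(100m^2)$. There is an eigenvalue in $(0,\delta]$, and Schwarz's lemma gives $1\le(1+Cm^2\delta)\|P\|_\Sigma$ as before.

Suppose next that $J>4k$, so that $k\le Cm^2\delta$. Choose eigenvalues $t_i\in[4i\delta,(4i+2)\delta]$ for $0\le i\le k$. Then $t_i\le6k\delta\le\frac12$ and $|t_i-t_l|\ge2|i-l|\delta$. Also $|p(t_i)|\le e^{12nk\delta}\|P\|_\Sigma$. Lagrange's formula for $p(0)$ gives

$$1\le\frac{(6k)^k}{k!}\,e^{12nk\delta}\|P\|_\Sigma\le e^{3k+12m^2\delta}\|P\|_\Sigma ,$$

which completes the proof. □

Applying this with $(2n,2k)$ in theorem 2.1, we obtain a limit that no number of initial iterations can pass.

**Corollary 3.3.** Let $A$ be Hermitian and $0<\delta\le1/(24k)$. Suppose that every interval $[\lambda,\lambda+\delta+\lambda/(2000k)]$ contained in $[0,\frac12]$ meets $\Sigma$. Then $\sup_nv(n,k)\le Ck\delta$ for almost every $x_0$.

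### 3.2. The definite case

Let $A$ be Hermitian with distinct eigenvalues $0<\lambda_1<\cdots<\lambda_{N'}\le1$. Put

$$S_j=\sum_{i=1}^j\log(e\lambda_j/\lambda_i)\ \ge j .$$

Part (b) below removes the lowest eigenvalues by linear factors and damps the growth of those factors, a device used for conjugate gradients in [2].

**Theorem 3.4.** (a) $\log(1/\Gamma_{n,k})\ge\min(m^2\lambda_1/15,\,1)$.

(b) If an integer $s$ satisfies $S_j\le s\le k/2$ and $1000s^2\le m^2\lambda_j$, then $\Gamma_{n,k}\le e^{-s}$.

*Proof.* (a) Take the polynomial $E$ of theorem A.2 with $K=k+1$. Then $\vartheta=-E'(0)\ge m^2/15$. All zeros of $E$ are positive, so $0\le E(\lambda)\le e^{-\vartheta\lambda}$ from $0$ to the first zero. From there to $1$ we have $|E|\le1/4$, by (A.4).

(b) Form the same polynomial $E$ with $n'=\lfloor n/s\rfloor$ and $k'=\lfloor k/(2s)\rfloor$ in place of $n$ and $k$. We have $k'\ge k/(4s)$ and $n'+k'\ge(n+k)/(5s)$. Hence, by (A.3) and (A.4),

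$$|E(\lambda)|\le\frac{100s^2}{m^2\lambda}\le\frac{\lambda_j}{10\lambda}\qquad(0<\lambda\le1).$$

The polynomial $(1-\lambda)^{n-sn'}E^s\prod_{i<j}(1-\lambda/\lambda_i)$ is admissible, because $sk'+j\le k$. It vanishes at $\lambda_1,\dots,\lambda_{j-1}$. On $[\lambda_j,1]$ its modulus is at most $10^{-s}\prod_{i<j}(\lambda_j/\lambda_i)\le10^{-s}e^{S_j}\le e^{-s}$. □

For spectra without abrupt gaps, these bounds meet those of section 3.1.

**Theorem 3.5.** Let $B\ge1$, and suppose that $\lambda_{N'}\ge\frac12$ and

$$\lambda_{j+1}\le(1+B/j)\lambda_j\qquad(1\le j<N'). \tag{3.4}$$

There is $c_B>0$ such that, if $k\le c_B\min_j j/\sqrt{\lambda_j}$, then for almost every $x_0$

$$v(0,k)\asymp k\lambda_1,\qquad \sup_{n\ge0}v(n,k)\asymp k\delta_k,\qquad\text{where }\delta_k=\max_{j\le k}\frac{\lambda_j}{j}.$$

The implied constants depend only on $B$.

*Proof.* Bernoulli's inequality and (3.4) give

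$$\lambda_j/\lambda_i\le(j/i)^B\quad(i\le j),\qquad\text{and hence}\qquad S_j\le(B+1)j. \tag{3.5}$$

The condition on $k$ says that $\lambda_j\le c_B^2j^2/k^2$ for all $j$. For small $c_B$ it implies $k\le N'$ and $k\delta_k\le c_B^2$.

Theorems 2.1 and 3.4(a) give $v(0,k)\ge k\lambda_1/15$. Consecutive terms of $0,\sqrt{\lambda_1},\sqrt{\lambda_2},\dots$ differ by at most $Bc_B/k$. So lemma 3.1 applies to $(0,2k)$ when $c_B$ is small, and $v(0,k)\le Ck\lambda_1$.

For the upper bound on $\sup_nv$, put $\delta=B(2000B)^{B-1}\delta_k\ge\lambda_1$. The gap after $\lambda_j$ is at most $B\lambda_j/j$. This is at most $\lambda_j/(2000k)$ if $j\ge2000Bk$, and at most $\delta$ otherwise, by (3.5). Hence corollary 3.3 applies when $c_B$ is small.

It remains to bound $\sup_nv$ from below. If $k<4(B+1)$, then $\delta_k\asymp\lambda_1$, and $n=0$ suffices. Otherwise choose $j\le k/(4(B+1))$ to maximize $\lambda_j/j$. By (3.5), $\lambda_j/j\asymp\delta_k$. Put

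$$s=\lceil(B+1)j\rceil,\qquad n=\left\lceil\frac{1000s^2}{k\lambda_j}\right\rceil .$$

Then theorem 3.4(b) applies. Since $k^2\lambda_j\le s^2$, we have $n+k\le1002s^2/(k\lambda_j)$. Therefore $v(n,k)\ge k\lambda_j/(1002s)\asymp k\delta_k$. □

The spectrum $\lambda_j=(j/N')^{2/d}$ satisfies (3.4) for every real $d>0$, with $B$ depending on $d$. For it, $\delta_k/\lambda_1=\max(1,k^{2/d-1})$, which gives the threshold $d=2$.

### 3.3. The indefinite case

**Theorem 3.6.** Let $A$ be Hermitian and indefinite with $\Sigma\subset[-a,1]$, and let $\lambda_-<0<\lambda_+$ be the eigenvalues adjacent to zero. Suppose that every closed interval of length $\sqrt a$ in $[0,\frac12]$ contains the square root of a positive eigenvalue. There is an absolute $c>0$ such that, if $n+k\ge2$ and $k(n+k)a\le c$, then for almost every $x_0$

$$v(n,k)\asymp k^2(n+k)\,|\lambda_-|\lambda_+ .$$

The lower bound holds for every $x_0$.

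*Proof.* Note that $|\lambda_\pm|\le a$. For small $c$, lemma 3.1 applies to $(2n,2k)$. Let $P\in\mathcal W_{2n,2k}$ with $P(0)=1$. By (3.3) and Cauchy's estimate, $|P''|\le Cm^4\|P\|_\Sigma$ on $[\lambda_-,\lambda_+]$. Linear interpolation between $\lambda_-$ and $\lambda_+$ gives

$$1\le(1+Cm^4|\lambda_-|\lambda_+)\|P\|_\Sigma .$$

Since $m^4/(n+k)=k^2(n+k)$, theorem 2.1 yields the upper bound.

For the lower bound, take $E$ from theorem A.2 with $K=k$. Because $n+k\ge2$, (A.3) gives $m^2/20\le\vartheta\le2m^2$. The reciprocals of the zeros of $E$ are positive and sum to $\vartheta$. Hence the smallest zero $\zeta$ is at least $1/\vartheta$, and

$$|E-1|\le e^{\vartheta a}-1,\qquad |E'+\vartheta|\le\vartheta(e^{\vartheta a}-1)\qquad\text{on }[-a,a].$$

Define the admissible polynomial

$$P(\lambda)=(1+\beta\lambda)E(\lambda),\qquad \beta=\frac{E(\lambda_-)-E(\lambda_+)}{\lambda_+E(\lambda_+)-\lambda_-E(\lambda_-)} .$$

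Then $P(\lambda_-)=P(\lambda_+)$. For small $c$ we have $\vartheta/2\le\beta\le5\vartheta/4$, $\beta a<1$ and $a<\zeta$.

On $(-1/\beta,\zeta)$, $P$ is positive and $(\log P)''\le-\beta^2/(1+\beta\lambda)^2$. On $[\lambda_-,\lambda_+]$ this is at most $-\beta^2/4$. Since $P(0)=1$, it follows that

$$P(\lambda_\pm)\le\exp(-\beta^2|\lambda_-|\lambda_+/8).$$

By concavity of $\log P$, the same bound holds on $[-a,\lambda_-]\cup[\lambda_+,\zeta]$. If $k=1$, then $\zeta=1$ and all of $\Sigma$ is covered. If $k\ge2$ and $\zeta\le\lambda\le1$, then $\lambda\ge4\Lambda/k^2$, and theorem A.2 gives

$$|P(\lambda)|\le\frac{\Lambda e^{-n\lambda/4}}{k^2\lambda}\left(1+\frac{5n\lambda}4+\frac{5k^2\lambda}{12\Lambda}\right)\le\frac54e^{-4/5}+\frac5{12}<0.98 .$$

Here we used $\max_{t\ge0}(1+5t/4)e^{-t/4}=5e^{-4/5}$. As $m^4|\lambda_-|\lambda_+\le1$, we conclude that $\log(1/\Gamma_{n,k})\ge c'm^4|\lambda_-|\lambda_+$ with an absolute $c'>0$. □

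## 4. Nonsymmetric matrices

Let $0<\varepsilon\le1$, $L\ge1$ and $d>0$. Denote by $\mathcal A(\varepsilon,L,d)$ the set of matrices $A=H+S$, of any order, such that $H$ is Hermitian and

$$\varepsilon j^{2/d}\le\eta_j\le1,\qquad \|Sx\|\le L\sqrt\varepsilon\,\|H^{1/2}x\|\ \text{ for all }x,\qquad \|A^{-1}\|\le L/\varepsilon . \tag{4.1}$$

Here $\eta_1\le\eta_2\le\cdots$ are the eigenvalues of $H$, counted with multiplicity. The matrix $A$ need not be diagonalizable, and its eigenvalues may surround the origin.

We use the theorem of Crouzeix and Palencia [7]: if a rational function $\varphi$ has no pole in the numerical range $W(A)$, then $\|\varphi(A)\|\le(1+\sqrt2)\max_{W(A)}|\varphi|$.

**Theorem 4.1.** There is $C_0=C_0(L,d)$ with the following property. If $A\in\mathcal A(\varepsilon,L,d)$, $k\ge C_0$ and $C_0/k\le n\varepsilon\le2$, then every cycle of GMRES$(n,k)$ at least halves the residual norm. In particular, for $C_0\le k\le\varepsilon^{-1/2}$ and $n=\lceil C_0/(k\varepsilon)\rceil$,

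$$v(n,k)\ge\frac{\log2}{C_0+2}\,k\varepsilon\qquad\text{for every }x_0 .$$

*Proof.* In this proof $c$ and $C$ depend on $L$ and $d$. Put $\alpha=L^2\varepsilon$ and $\sigma=100\alpha$. We first reduce the current residual $r$ by a rational function of $A$, and then imitate that function in $\mathcal W_{n,k}$.

*The numerical range.* For each $\lambda\in W(A)$ there is $t\in(0,1]$ with $|\lambda-t|\le\sqrt{\alpha t}\le(t+\alpha)/2$. Therefore $|\lambda|\le(3t+\alpha)/2$, $\operatorname{Re}\lambda\ge(t-\alpha)/2$ and $|1-\lambda|\le1+(\alpha-t)/2$. The square root with nonnegative real part satisfies $|\sqrt\lambda-\sqrt t|\le\sqrt\alpha$. With $z(\lambda)=\lambda/(\lambda+\sigma)$ and $n\varepsilon\le2$, it follows that on $W(A)$

$$|\operatorname{Im}\sqrt\lambda|\le\sqrt\alpha,\qquad |z(\lambda)|\le3,\qquad |1-\lambda|^n\le e^{2L^2-n|\lambda|/3}. \tag{4.2}$$

In particular, $\|(I-A)^n\|\le3e^{2L^2}$.

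*The rational function.* Since $\sqrt{\alpha\eta}\le(\eta+\sigma)/20$ for $\eta\ge0$, we have $\|(A+\sigma I)x\|\ge\frac12\|(H+\sigma I)x\|$. Let $Z=z(A)$. The $j$th largest singular value of $I-Z=\sigma(A+\sigma I)^{-1}$ is then at most $2\sigma/(\eta_j+\sigma)$, so $\|Z\|\le3$. Also

$$\|Z^{-1}\|=\|I+\sigma A^{-1}\|\le\tau:=1+100L^3 .$$

Thus the $j$th singular value of $Z^{-1}-I=Z^{-1}(I-Z)$ is at most $200L^2\tau j^{-2/d}$. For each $l$, theorem A.3 supplies $g(z)=\prod_{i=1}^l(1-\theta_iz)$ with $|\theta_i|\le\tau$ and

$$\|g(Z)r\|\le(600L^2\tau)^l\,(l!)^{-2/d}\,\|r\| .$$

Fix $l=l(L,d)$ so large that this implies

$$\|(I-A)^ng(Z)r\|\le\|r\|/4. \tag{4.3}$$

*The polynomial.* Assume $k\ge\max(l,12L^2)$. Put $q=\lfloor k/l\rfloor$ and $D=18k/n$, so that $\sigma\le D$. With $T_q$ the Chebyshev polynomial, define

$$R(\lambda)=\frac{T_q(1-2\lambda/D)}{T_q(1+2\sigma/D)},\qquad \tilde z=z\,(1-R),\qquad p=g\circ\tilde z .$$

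Since $R(-\sigma)=1$, the function $\tilde z$ is a polynomial of degree $q$, and it vanishes at $0$. Hence $(1-\lambda)^np$ is admissible. We estimate $\varphi=(1-\lambda)^n(p-g\circ z)$ on $W(A)$.

Let $|\lambda|\le D/2$ and $w=\sqrt{\lambda/D}$. The numerator of $R$ is $\cos(2q\arcsin w)$, and $|\arcsin'|\le\sqrt2$ on the disc $|w|^2\le\frac12$. By (4.2), its modulus is at most $\exp(3q\sqrt{\alpha/D})$. The denominator satisfies

$$\cosh\!\big(2q\operatorname{arsinh}\sqrt{\sigma/D}\,\big)\ge\tfrac12\exp\!\big(10q\sqrt{\alpha/D}\,\big).$$

Therefore $|R|\le2e^{-c\sqrt{kn\varepsilon}}$. Both $z$ and $\tilde z$ lie in the disc of radius $9$, on which $|g'|\le C$. So $|\varphi|\le Ce^{-c\sqrt{kn\varepsilon}}$.

Let $u=|\lambda|/D>\frac12$. Then $|R|\le(3+4u)^q\le e^{4uq}$, so $|p|$ and $|g\circ z|$ are at most $(7\tau)^le^{4uk}$. By (4.2), $|1-\lambda|^n\le e^{2L^2-6uk}$. Hence $|\varphi|\le Ce^{-k}$.

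If $C_0$ is large enough, then $|\varphi|\le1/12$ on $W(A)$, and so $\|\varphi(A)\|\le1/4$. Together with (4.3), this gives $\|(I-A)^np(A)r\|\le\|r\|/2$. For the last assertion, note that the stated $n$ satisfies $n\varepsilon\le2$ and $n+k\le(C_0+2)/(k\varepsilon)$. □

Each halving thus needs only about $k^2/2$ inner products, however small $\varepsilon$ is. The next theorem shows that the order $k\varepsilon$ cannot be improved, and that the initial iterations are needed to reach it.

**Theorem 4.2.** Let $d\ge2$, let $p\ge2$ be an integer, and let $L\ge2\sqrt p$. There are $c_p,C_p>0$ such that, if $k\ge2$ and $k^2\varepsilon\le c_p$, the class $\mathcal A(\varepsilon,L,d)$ contains:

(a) a Hermitian matrix for which $v(0,k)\le Ck^3\varepsilon^2$ and $\sup_nv(n,k)\le Ck\varepsilon$ for almost every $x_0$;

(b) a normal matrix for which $v(0,k)\le C_p(k^2\varepsilon)^p/k$ for some $x_0$.

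*Proof.* Let $N=\lfloor1/\varepsilon\rfloor$ and $\omega=e^{2\pi\mathrm i/p}$, and put

$$H=\varepsilon\operatorname{diag}(1,\dots,N),\qquad A_p=\varepsilon\operatorname{diag}(\omega,\omega^2,\dots,\omega^p,p+1,\dots,N).$$

Then (4.1) holds for $A_p$ and for $A_2$. The matrix $A_2$ has the eigenvalues $-\varepsilon,\varepsilon,3\varepsilon,4\varepsilon,\dots,N\varepsilon$. Theorem 3.6 with $a=2\varepsilon$ and corollary 3.3 with $\delta=2\varepsilon$ give (a).

For (b), let $P^*$ attain $\Gamma=\Gamma_{0,k}$ for $A_p$. Lemma 3.1 applies when $c_p$ is small, so the $i$th Taylor coefficient of $P^*$ has modulus at most $C\Gamma(100k^2)^i$. Averaging $P^*$ over the $p$ points $\varepsilon\omega^j$ leaves only the powers divisible by $p$. Hence

$$1\le\Gamma\,\big(1+C_p(k^2\varepsilon)^p\big).$$

It remains to find a residual that is reduced by exactly $\Gamma$ in every cycle. As in [10], the minimax theorem gives a probability measure $\mu$ on $\Sigma$ with $\min_P\int|P|^2d\mu=\Gamma^2$, the minimum being over admissible $P$. Then $P^*$ attains this minimum, and $|P^*|=\Gamma$ on the support of $\mu$. A residual with spectral measure $\mu$ is therefore reduced by $\Gamma$ and keeps that spectral measure. □

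## 5. Examples

Let $\Delta_h$ be the standard difference Laplacian with mesh size $h$ and Dirichlet conditions on the unit cube in $\mathbb R^d$. The matrix $H=-h^2\Delta_h/(4d)$ has the eigenvalues

$$\frac1d\sum_{l=1}^d\sin^2\frac{\pi i_lh}2,\qquad1\le i_l<1/h .$$

For $A=H$, the Richardson iteration is the Jacobi iteration damped by $\frac12$. In the first three examples the statements hold for almost every $x_0$.

**Poisson's equation on an interval.** Here (3.4) holds with $B=3$. For $k\le c/h$, theorem 3.5 gives $v(0,k)\asymp kh^2$ and $\sup_nv(n,k)\asymp k^2h^2$. The gain is of order $k$.

**Poisson's equation on a cube.** Let $d=3$ and $k\le ch^{-1/2}$. By Gauss's theorem, every positive integer $t\equiv3\pmod 8$ is a sum of three odd squares. For $t\le1/h$ this gives an eigenvalue $\pi^2h^2t/12+O(h^2)$, so the gaps in $[0,h/2]$ are $O(h^2)$. Above $h/2$, the eigenvalues $\sin^2(\pi ih/2)$ alone have relative gaps $O(\sqrt h)$. Corollary 3.3 and theorem 3.4(a) give

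$$v(0,k)\asymp\sup_nv(n,k)\asymp kh^2 .$$

The gain is bounded. We have not determined it for the square, where the gaps between sums of two squares intervene.

**The Helmholtz equation.** Let $A=H-\gamma h^2I/(4d)$, where $\gamma>d\pi^2$ is fixed and is not a Dirichlet eigenvalue of $-\Delta$. For small $h$ we have $|\lambda_\pm|\asymp h^2$, and theorem 3.6 applies with $a=Ch^2$. With constants depending on $\gamma$ and $d$,

$$v(n,k)\asymp k^2(n+k)h^4\qquad\text{if }n+k\ge2\text{ and }k(n+k)\le ch^{-2}.$$

Asymptotically, GMRES$(k)$ needs of order $h^{-4}/k^3$ products for each reduction by $e$. With $n+k$ at the end of the stated range, GMRES$(n,k)$ needs of order $h^{-2}/k$, although its initial iterations diverge.

**Convection–diffusion.** Let $D_h$ be the central difference discretization of $-\Delta u+\mathbf w\cdot\nabla u+qu$ with bounded coefficients, and put $A=h^2D_h/(4d)=H+S$. Since $\sin(\pi ih/2)\ge ih$, we have $\eta_j\ge h^2j^{2/d}/d$. The norms of $x$ and of its central difference quotients are at most $\|(-\Delta_h)^{1/2}x\|$. Hence $\|Sx\|\le Ch\|H^{1/2}x\|$, with $C$ depending on the coefficients and on $d$.

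If the scheme is stable, meaning that $\|D_h^{-1}\|$ is bounded independently of $h$, then $A\in\mathcal A(h^2/d,L,d)$ with $L$ independent of $h$. Theorem 4.1 then gives convergence with a restart length, and a number of cycles, independent of the mesh. The first test equation of [15] has this form. The experiments there use a double Jacobi iteration on two fixed grids, and our constants are too large to predict their iteration counts.

## Appendix

### A.1. Polynomials with a Gaussian weight

The localization of the maximum in the next result is the phenomenon studied by Lorentz [11].

**Theorem A.1.** Let $f(X)=e^{-X^2/k}q(X^2/k^2)$, where $q\ne0$ is a polynomial of degree at most $k$, and let $M=\max_{\mathbb R}|f|$. Then $M$ is attained in $[0,2k]$, and

$$|f(X)|\le Me^{4|\operatorname{Im}X|}\qquad(|\operatorname{Im}X|\le k), \tag{A.1}$$

$$|f^{(J)}(X)|/J!\le M(11/J)^J\qquad(X\in\mathbb R,\ 1\le J\le4k). \tag{A.2}$$

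*Proof.* On $[0,1]$ we have $|q|\le Me^k$. Bernstein's bound on ellipses [15, theorem 3.5] gives $|q(u)|\le Me^k(3+4|u|)^k$ for complex $u$. Thus, for $X=k(\xi+\mathrm i\eta)$,

$$|f(X)|\le M\left[e^{1+\eta^2-\xi^2}(3+4\xi^2+4\eta^2)\right]^k .$$

For $\eta=0$ and $|\xi|\ge2$ the bracket is at most $19e^{-3}<1$. Since $f$ is even, this locates the maximum. For $|\eta|\le1$ the bracket is at most $7e^2<e^4$, and the three lines theorem gives (A.1). Cauchy's estimate on a circle of radius $J/4$ gives (A.2). □

### A.2. A damped Fejér kernel

**Theorem A.2.** Let $K\in\{k,k+1\}$ and $\Lambda=\min(1,4k/n)$, with $\Lambda=1$ if $n=0$. Define

$$E(\lambda)=(1-\lambda)^n\prod_{i=1}^{K-1}\left(1-\frac\lambda{\Lambda\sin^2(\pi i/K)}\right).$$

If $K\ge2$, the smallest zero of $E$ is at least $4\Lambda/K^2$. In all cases,

$$\frac{m^2}5\le\frac{k^2}\Lambda\le m^2,\qquad \vartheta:=-E'(0)=n+\frac{K^2-1}{3\Lambda}, \tag{A.3}$$

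$$|E(\lambda)|\le\frac{\Lambda}{K^2\lambda}\,e^{-n\lambda/4}\qquad(0<\lambda\le1). \tag{A.4}$$

*Proof.* The bound on the smallest zero follows from $\sin(\pi/K)\ge2/K$. The first part of (A.3) follows from $k^2/\Lambda=\max(k^2,kn/4)$.

For $\lambda=\Lambda\sin^2\phi$, the product in $E$ equals $(\sin K\phi/(K\sin\phi))^2$. Expanding at $\phi=0$ gives $\vartheta$, and the same formula gives (A.4) for $\lambda\le\Lambda$.

Let $u=\lambda/\Lambda>1$, so that $n\lambda=4ku$. Since $\prod_i\sin^2(\pi i/K)=K^24^{1-K}$, the product has modulus at most $(4u)^k/K^2\le e^{2ku}/K^2$. Therefore $|E(\lambda)|\le e^{-2ku}/K^2\le e^{-ku}/(K^2u)$, which is (A.4). □

### A.3. A residual polynomial with bounded coefficients

The following is a variant of Moret's bound [13] that also controls the polynomial.

**Theorem A.3.** Let $Z$ be nonsingular, and let $s_1\ge s_2\ge\cdots$ be the singular values of $Z^{-1}-I$, extended by zeros. For every $r\ne0$ and $l\ge1$ there is $g(z)=\prod_{i=1}^l(1-\theta_iz)$ with $|\theta_i|\le\|Z^{-1}\|$ and

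$$\|g(Z)r\|\le s_1\cdots s_l\,\|Z\|^l\,\|r\| .$$

*Proof.* Run $l$ Arnoldi steps for $Z^{-1}$ from $w=Z^lr$, obtaining orthonormal vectors $y_1,\dots,y_{l+1}$. Let $\theta_i$ be the Ritz values and $\pi(t)=\prod_i(t-\theta_i)$. Then $|\theta_i|\le\|Z^{-1}\|$ and $g(Z)r=\pi(Z^{-1})w$.

The norm of this vector is $\|w\|$ times the product of the $l$ subdiagonal Arnoldi coefficients. That product is the determinant of the triangular matrix

$$[y_2,\dots,y_{l+1}]^*(Z^{-1}-I)[y_1,\dots,y_l],$$

so it is at most $s_1\cdots s_l$. If the process breaks down, take for $\pi$ the minimal polynomial of $w$ times a power of $t$. Then $g(Z)r=0$. □
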